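# The Worst-Case Price of a Link Budget in Distributed $\mathcal H_2$ Control by Static Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the distributed $\mathcal H_2$ design of Jiao, Trentelman and Camlibel can be improved when the gain, the graph and its positive edge weights are all free, and only the number of links is limited. We keep their static diffusive protocol and their cost functional. The price of a graph is the worst ratio, over all agent dynamics, of the optimal cost to the cost attainable with all-to-all information. For average degree at most $d$, with $d\ge4$, we prove that the price is at least an explicit constant $\rho_d$ as the number of agents tends to infinity. For integer $d\ge 4$, random regular graphs and a single Riccati inequality attain this bound. These graphs are also asymptotically optimal for each unstable scalar agent. For $d=3$ the bound is false. For $N$ agents and a budget of $M$ links, $N-1\le M\le 2N$, the least price is of order $\sqrt{N/(M-N+2)}$.

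## 1. Introduction

The performance of a multi-agent system depends both on its local controller and on the communication graph. In Jiao et al. (2018), the graph is given. The authors compute a static diffusive protocol from one Riccati inequality and the extreme nonzero Laplacian eigenvalues, and certify an upper bound on its $\mathcal H_2$ cost. Jiao et al. (2020) extend the method to output feedback. Such a guarantee can be improved through a better gain, better weights or a better topology. We ask how much these can achieve together with a prescribed number of links.

Related design questions have been studied for other criteria. Zhang and Hu (2018) bound the control energy of Riccati-based consensus gains and optimize the weights of a given graph. They also show that, without a link budget, the uniformly weighted complete graph is best. Kar et al. (2008) propose Ramanujan graphs for fast averaging. Yazıcıoğlu et al. (2019) show that random regular graphs of large degree are nearly optimal for noise rejection in networks of integrators.

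In graph theory, limits on sparse networks take the form of the Alon–Boppana bound (Nilli, 1991). Universal covers were used to extend it to irregular graphs by Hoory (2005), Mohar (2010) and Jiang (2019), and to graphs of constant weighted degree by Polyanskii and Sadykov (2023). McKenzie (2026) uses Green functions of the cover to obtain a bound for the non-backtracking operator. For arbitrary weights and average degree $d$, Srivastava and Trevisan (2018) prove under a girth assumption that $\lambda_N/\lambda_2\ge1+4/\sqrt d-O(d^{-5/8})-O(1/N)$. These results concern extreme eigenvalues. The cost considered here depends on the whole spectrum, through the second moment of the Laplacian and its resolvent at a point inside the spectral gap.

In this paper, we determine the least worst-case price of large networks for every integer average degree $d\ge4$. The competing graphs may have arbitrary positive weights, unbounded degrees and short cycles. The answer $\rho_d$ is the minimum of a rational function of one variable, with $\rho_4\approx2.63$ and $\rho_d=1+(1+o(1))/d$. At $d=3$, graphs in which half of the agents are leaves do better than the formula, so four is the exact integer threshold. The main new tool is an inequality that bounds the number of edges from below in terms of weighted degrees and Green functions.

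Section 2 fixes notation, and Section 3 states the problem. Section 4 evaluates the price of a given graph. Section 5 proves the lower bound and then treats smaller link budgets. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector, $\otimes$ for the Kronecker product, and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Inequalities between symmetric matrices or operators refer to their quadratic forms.

### 2.2 Graph Theory

A *graph* $\mathcal G$ is connected, simple and undirected, with $N\ge2$ nodes and a weight $a_{ij}>0$ on each edge. We put $a_{ij}=0$ for non-edges. The weighted degree of node $i$ is $\delta_i=\sum_j a_{ij}$. If there are $M$ edges, the *average degree* is $2M/N$, regardless of the weights.

The Laplacian $\mathcal L=\operatorname{diag}(\delta_i)-[a_{ij}]$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and

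$$\operatorname{tr}\mathcal L=\sum_i\delta_i,\qquad \operatorname{tr}\mathcal L^2=\sum_i\delta_i^2+\sum_{i,j}a_{ij}^2. \tag{1}$$

If a vector $f$ vanishes outside a node set $X$, then $(\mathbf 1^\top f)^2\le|X|\,\|f\|^2$, so

$$f^\top\mathcal Lf\ge\lambda_2(1-|X|/N)\|f\|^2. \tag{2}$$

For an integer $d\ge3$, let $\mu_d$ be the spectral measure of the Laplacian of the infinite $d$-regular tree. We call a sequence of $d$-regular graphs with unit weights and $N\to\infty$ *nearly Ramanujan* if

- $\lambda_2\to d-2\sqrt{d-1}$ and $\lambda_N\to d+2\sqrt{d-1}$;
- the empirical eigenvalue distribution converges weakly to $\mu_d$.

By Friedman (2008) and McKay (1981), uniformly random $d$-regular graphs have these properties in probability. Hence such sequences exist along the even integers $N$.

For real $d>2$, define

$$s_d(t)=d-(d-1)t-\frac1t=\frac{(1-t)((d-1)t-1)}{t},\qquad t\in I_d:=\Big(\frac1{d-1},\frac1{\sqrt{d-1}}\Big].$$

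This function increases from $0$ to $d-2\sqrt{d-1}$. For integer $d$ and $t$ in the interior of $I_d$, the Green function of the tree at $s_d(t)$ has the value $t^{\ell+1}/(1-t^2)$ at distance $\ell$. In particular,

$$\int\frac{\mu_d(\mathrm d\lambda)}{\lambda-s_d(t)}=\frac t{1-t^2}. \tag{3}$$

## 3. Problem Formulation

We use the model of Jiao et al. (2018). The agents are

$$\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad z_i=Cx_i+Du_i,\qquad i=1,\dots,N, \tag{4}$$

where $\omega_i$ is a disturbance. Throughout, $(A,B)$ is stabilizable, $D^\top C=0$ and $D^\top D=I$. The protocol is

$$u=(\mathcal L\otimes K)x. \tag{5}$$

It *synchronizes* the network if $x_i-x_j\to0$ for all $i,j$ and all initial states when $\omega=0$. The cost $J(K)$ is the squared $\mathcal H_2$ norm from $\omega$ to the vector of edge disagreements $\sqrt{a_{ij}}\,(z_i-z_j)$.

For $A+BF$ Hurwitz, let

$$h(F)=\int_0^\infty\|(C+DF)e^{(A+BF)\tau}E\|^2\,\mathrm d\tau,$$

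and let $h^*$ be the infimum of $h$. Jiao et al. (2018, Section 5) show that (5) synchronizes if and only if $A+\lambda_iBK$ is Hurwitz for all $i\ge2$, and that in this case

$$J(K)=\sum_{i=2}^N\lambda_i\,h(\lambda_iK). \tag{6}$$

Let $J^*$ be the infimum of $J(K)$ over synchronizing gains. By (6),

$$J^*\ge J_0:=h^*\operatorname{tr}\mathcal L.$$

The value $J_0$ is approached by the all-to-all feedbacks $u=((I-\mathbf 1\mathbf 1^\top/N)\otimes F)x$.

**Definition 1.** The *price* $\rho(\mathcal G)$ is the least number such that $J^*\le\rho(\mathcal G)J_0$ for all agents (4), of any dimension.

Scaling all weights leaves $J^*/J_0$ unchanged. Minimizing this ratio over graphs is therefore the same as minimizing $J^*$ at a fixed total weight.

**Problem 2.** Determine $\rho^*(N,M)$, the infimum of $\rho(\mathcal G)$ over graphs with $N$ nodes and at most $M$ edges.

## 4. $\mathcal H_2$ Performance Analysis for a Given Graph

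In this section, we express the price through the Laplacian spectrum and evaluate it for nearly Ramanujan graphs.

### 4.1 Reduction to Scalar Agents

For $q\ge0$, let $\Sigma_q$ be the agent

$$\dot x_i=x_i+u_i+\omega_i,\qquad z_i=(\sqrt q\,x_i,\ u_i)^\top.$$

Every agent with scalar state and input, $A>0$ and $E\neq 0$ reduces to some $\Sigma_q$ by scaling. For $\theta\ge1$ and $0<s<\lambda_2$, define

$$\Phi_\theta(\mathcal G,s)=\frac1{\operatorname{tr}\mathcal L}\sum_{i=2}^N\Big(\frac{\lambda_i^2}{s}+\frac{\theta s\lambda_i}{\lambda_i-s}\Big),\qquad \Phi_\theta^*(\mathcal G)=\inf_{0<s<\lambda_2}\Phi_\theta(\mathcal G,s).$$

Part (b) of the next lemma is the usual gain margin estimate for Riccati feedback. See also Zhang and Hu (2018, Theorem 2).

**Lemma 3.** *Let $\mathcal G$ be a graph.*

*(a) For $\Sigma_q$, we have $J^*=\frac12(1+\Phi^*_{1+q}(\mathcal G))\operatorname{tr}\mathcal L$.*

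*(b) For any agent (4), let $0<s<\lambda_2$ and let $P>0$ satisfy*

$$A^\top P+PA-PBB^\top P+C^\top C<0. \tag{7}$$

*Then $K=-B^\top P/(2s)$ synchronizes, and*

$$J(K)\le\tfrac14(1+\Phi_1(\mathcal G,s))\operatorname{tr}(E^\top PE)\operatorname{tr}\mathcal L .$$

*(c) $\rho(\mathcal G)=\frac14(1+\Phi_1^*(\mathcal G))$.*

*Proof.* (a) The synchronizing gains are $K=-1/s$ with $0<s<\lambda_2$. The claim follows from (6) and

$$h(-\lambda/s)=\frac{q+\lambda^2/s^2}{2(\lambda/s-1)}=\frac12\Big(1+\frac\lambda s+\frac{(1+q)s}{\lambda-s}\Big).$$

(b) For $\alpha>1/2$, put $F=-\alpha B^\top P$ and $\phi=\alpha^2/(2\alpha-1)\ge1$. Then

$$\begin{aligned}&(A+BF)^\top\phi P+\phi P(A+BF)+C^\top C+F^\top F\\&\qquad=\phi\,(A^\top P+PA-PBB^\top P)+C^\top C<0.\end{aligned}$$

Thus $A+BF$ is Hurwitz and $h(F)\le\phi\operatorname{tr}(E^\top PE)$. For $\alpha=\lambda_i/(2s)$, we have $4\phi=1+\lambda_i/s+s/(\lambda_i-s)$. Now apply (6).

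(c) Given a stabilizing $F$ and $\epsilon>0$, let $P>0$ solve

$$(A+BF)^\top P+P(A+BF)+C^\top C+F^\top F=-\epsilon I.$$

Completing the square gives (7), and $\operatorname{tr}(E^\top PE)\to h(F)$ as $\epsilon\to0$. Hence (b) gives the upper bound on $\rho(\mathcal G)$. By (a), equality holds for $\Sigma_0$, which has $h^*=2$. $\square$

### 4.2 Nearly Ramanujan Graphs

For real $d>2$ and $\theta\ge1$, define

$$f(t)=\frac{d+1}{s_d(t)}+\theta\,\frac{t\,s_d(t)}{1+t},\qquad \Lambda_{d,\theta}=\min_{t\in I_d}f(t),\qquad \rho_d=\frac{1+\Lambda_{d,1}}4. \tag{8}$$

We will use the following functions of $t$:

$$G=\frac{(d-1)t-1}{1+t},\qquad \bar a=\frac1{s_d(t)}=\frac{t}{G(1-t^2)},\qquad \bar\delta=d\bar a=\frac{1+1/G}{1-t}, \tag{9}$$

$$\nu=1-(d-1)t^2=1-t-tG(1+t),\qquad \Theta=\bar\delta+\bar a-\frac{\theta(1+G)}{\bar\delta}. \tag{10}$$

They satisfy $d=(1+G)(1+1/t)$ and $f=\bar\delta+\bar a+\theta(1+G)/\bar\delta$.

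**Lemma 4.** *The minimum in (8) is attained at an interior point $t$ of $I_d$, where*

$$\Theta>0,\qquad \theta=\frac{\Theta\,\nu}{G^2(1-t)^2}. \tag{11}$$

*If $d\ge3$ is an integer, then $\Phi_\theta(\mathcal G_N,s_d(t))\to\Lambda_{d,\theta}$ along every nearly Ramanujan sequence of degree $d$.*

*Proof.* We have $G'=d/(1+t)^2$ and $\bar\delta'/\bar\delta=-\nu\bar a/t^2$, so

$$f'(t)=-\frac{\Theta\nu\bar a}{t^2}+\frac{\theta}{\bar a(1+t)^2}.$$

At the left endpoint of $I_d$, $f$ tends to infinity. At the right endpoint, $\nu=0$ and hence $f'>0$. A minimizer is therefore interior, and $f'(t)=0$ gives (11).

For a $d$-regular graph with unit weights, $\operatorname{tr}\mathcal L=dN$ and $\operatorname{tr}\mathcal L^2=d(d+1)N$. Since $s=s_d(t)$ is strictly below $\lim\lambda_2$, weak convergence and (3) give

$$\Phi_\theta(\mathcal G_N,s)\to\frac{d+1}{s}+\frac{\theta s}{d}\Big(1+\frac{st}{1-t^2}\Big)=\bar\delta+\bar a+\frac{\theta(1+G)}{\bar\delta}.\qquad\square$$

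## 5. Distributed $\mathcal H_2$ Control with a Limited Number of Links

We now show that, for $d\ge4$, no sequence of graphs of average degree at most $d$ improves on the value in Lemma 4. We attach to each node a number $g_i$ that accounts for its share of the resolvent trace. The link budget then becomes a constraint on the pairs $(\delta_i,g_i)$, and the problem reduces to an inequality in two variables.

### 5.1 Average Degree at Least Four

The first lemma constructs the numbers $g_i$. Its ingredients are standard: comparison with the universal cover, as in Mohar (2010) and Jiang (2019), and the tree identities behind Gaussian belief propagation (Malioutov et al., 2006).

**Lemma 5.** *Fix $\eta\in(0,1]$, $\Delta\ge2$ and $\epsilon>0$, and let $N$ be sufficiently large in terms of these. Let $\mathcal G$ have $\lambda_2\ge1+\eta$. Let $U$ be the set of nodes that have at most $\Delta$ neighbors and satisfy $\delta_i\le\Delta$. Then there are numbers $0<g_i\le\sqrt{2/\eta}$ for $i\in U$, and $r_{ij}=r_{ji}\in(0,1)$ for the edges within $U$, such that*

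$$a_{ij}g_ig_j\,(r_{ij}^{-1}-r_{ij})=1, \tag{12}$$

$$1+g_i^{-2}=\delta_i-\sum_{j\in U,\ j\sim i}a_{ij}r_{ij}\frac{g_j}{g_i}, \tag{13}$$

$$\sum_{i\in U}g_i^2\le\sum_{l=2}^N\frac1{\lambda_l-1}+\epsilon N. \tag{14}$$

*Proof.* Let $\mathcal L_U$ be the principal submatrix of $\mathcal L$ on $U$. Let $T$ be the universal covering tree of a component of the subgraph induced on $U$. Lifting the entries $\delta_i$ and $-a_{ij}$ defines an operator $\mathcal L_T$ on $\ell^2(T)$. Both $\mathcal L_U$ and $\mathcal L_T$ have spectrum in $[0,2\Delta]$.

We first show that

$$\mathcal L_T\ge(1+\eta/2)I. \tag{15}$$

Suppose that $\varphi$ is supported in a ball of radius $\ell$ in $T$. Let $\bar\varphi_i$ be the norm of its restriction to the vertices above $i$, or zero if there are none. Then $\|\bar\varphi\|=\|\varphi\|$, and $\bar\varphi$ has at most $\Delta^{\ell+1}$ nonzero entries. The edges above any given edge form a matching. Hence Cauchy–Schwarz and (2) give, for large $N$,

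$$\langle\varphi,\mathcal L_T\varphi\rangle\ge\bar\varphi^\top\mathcal L\bar\varphi\ge(1+\eta)(1-\Delta^{\ell+1}/N)\|\varphi\|^2.$$

For general $\varphi\in\ell^2(T)$, choose a root and divide the edges into $\ell$ classes by depth modulo $\ell$. The absolute values of the off-diagonal terms in $\langle\varphi,\mathcal L_T\varphi\rangle$ sum to at most $\Delta\|\varphi\|^2$. Some class thus contributes at most $\Delta\|\varphi\|^2/\ell$. Deleting its terms splits the form into blocks, each contained in a ball of radius $\ell$. Therefore

$$\mathcal L_T\ge\big[(1+\eta)(1-\Delta^{\ell+1}/N)-\Delta/\ell\big]I.$$

Taking $\ell=\lceil4\Delta/\eta\rceil$ and $N$ large proves (15).

Put $\Gamma=(\mathcal L_T-I)^{-1}$ and $Q_T=(2\Delta I-\mathcal L_T)/(2\Delta-1)$. The entries of $Q_T$ are nonnegative, and its spectrum lies in $[0,\tau]$, where $\tau=1-\eta/(4\Delta-2)$. Thus

$$\Gamma=\frac1{2\Delta-1}\sum_{k\ge0}Q_T^k. \tag{16}$$

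For a vertex $v$ above $i$ and a neighbor $v'$ of $v$ above $j$, define

$$g_i=\sqrt{\Gamma(v,v)},\qquad r_{ij}=\frac{\Gamma(v,v')}{g_ig_j}.$$

Deck transformations show that these values do not depend on the lifts. By (15), $g_i^2\le2/\eta$. We have $r_{ij}>0$ by (16), and $r_{ij}<1$ because $\Gamma$ is positive definite.

The $(v,v)$ entry of $(\mathcal L_T-I)\Gamma=I$ gives (13). To obtain (12), note that the inverse of the block of $\Gamma$ on $\{v,v'\}$ is the Schur complement of $\mathcal L_T-I$ onto that pair. No component of $T\setminus\{v,v'\}$ is adjacent to both vertices, so this Schur complement has off-diagonal entry $-a_{ij}$. Inverting the $2\times2$ block directly gives $-r_{ij}/(g_ig_j(1-r_{ij}^2))$ for the same entry.

Finally, define $Q_U$ from $\mathcal L_U$ in the same way as $Q_T$. Distinct closed walks at $v$ project to distinct closed walks at $i$, so $Q_T^k(v,v)\le Q_U^k(i,i)$. By interlacing, the $l$th smallest eigenvalue of $\mathcal L_U$ is at least $\lambda_l$. The eigenvalue of $Q_U$ corresponding to $l=1$ is at most $2$, and the others lie in $[0,1)$. Splitting (16) after $m$ terms therefore yields

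$$\sum_{i\in U}g_i^2\le2^m+\sum_{l=2}^N\frac1{\lambda_l-1}+\frac{2\tau^m}{\eta}N.$$

Choosing first $m$ and then $N$ large gives (14). $\square$

For a constant $c>0$ and for $g>0$, define

$$p(g)=(c-g)_+^2,\qquad\beta(g)=2cg+p(g),\qquad\psi(x,g)=\beta(g)(1+g^{-2})-x\,p(g).$$

The next lemma says that, on average and up to a boundary term, node $i$ needs at least $\psi(\delta_i,g_i)$ neighbors.

**Lemma 6.** *In the setting of Lemma 5, suppose that $\mathcal G$ has $M$ edges. For every $c>0$,*

$$\sum_{i\in U}\psi(\delta_i,g_i)\le2M+2c\sqrt{2/\eta}\,\sum_{j\notin U}\delta_j.$$

*Proof.* For $g>0$ and $0<r<1$,

$$g\Big(\frac1r-r\Big)+\frac{r\beta(g)}g-2c=\begin{cases}(g-rc)^2/(rg),&g\le c,\\[2pt](1-r)\big(g(1+1/r)-2c\big),&g\ge c.\end{cases}$$

Both expressions are nonnegative. Take $g=g_i$ and $r=r_{ij}$, and multiply by $a_{ij}g_j$. By (12),

$$-\beta(g_i)\,a_{ij}r_{ij}\frac{g_j}{g_i}\le1-2c\,a_{ij}g_j.$$

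Let $k_i$ be the number of neighbors of $i$ in $U$. Multiplying (13) by $\beta(g_i)$ and inserting this estimate gives

$$\psi(\delta_i,g_i)\le k_i+2c\Big(\delta_ig_i-\sum_{j\in U}a_{ij}g_j\Big).$$

Now sum over $i\in U$. Since $a_{ij}=a_{ji}$, the terms in parentheses add up to $\sum_{i\in U}g_i\sum_{j\notin U}a_{ij}$. This is at most $\sqrt{2/\eta}\sum_{j\notin U}\delta_j$. $\square$

We next find a Lagrange multiplier for this constraint. This is the only step that uses $d\ge4$.

**Lemma 7.** *Let $d\ge4$, $\theta\ge1$ and $\Lambda=\Lambda_{d,\theta}$. Evaluate (9) and (10) at the minimizer $t$ of Lemma 4, and put*

$$g_0=\sqrt G,\qquad c=g_0/t,\qquad b=\Theta/(c-g_0)^2>0.$$

*Then, for all real $x$ and all $g>0$,*

$$V(x,g):=x^2+(2\bar a-\Lambda)x-d\bar a^2+\theta(1+g^2)+b\,(\psi(x,g)-d)\ \ge\ 0.$$

*Proof.* For $g\le c$,

$$\psi(x,g)=1+c^2+g^2+c^2/g^2-x(c-g)^2.$$

Substituting (9) and (10) gives

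$$\psi(\bar\delta,g_0)=(1+G)(1+1/t)=d,\qquad \partial_g\psi(\bar\delta,g_0)=-\frac{2g_0\nu}{t^2G}.$$

We also have $\Lambda\bar\delta=\bar\delta^2+d\bar a^2+\theta(1+G)$ and $2\bar\delta+2\bar a-\Lambda=\Theta=b\,p(g_0)$. Equation (11) becomes

$$\theta=\frac{b\nu}{t^2G}. \tag{17}$$

Together, these identities show that $V$ and both its partial derivatives vanish at $(\bar\delta,g_0)$. Completing the square in $x$ gives

$$V(x,g)\ge V_0(g):=V(\bar\delta,g)-\tfrac14b^2\big(p(g)-p(g_0)\big)^2.$$

It remains to show that $V_0\ge0$. Since $d\ge4$ and $\nu\ge0$,

$$t^2\le\tfrac13,\qquad t<0.58,\qquad tG\le\frac{1-t}{1+t}. \tag{18}$$

*Case $g\le c$.* Here $V(\bar\delta,g)$ is a quadratic polynomial plus $bc^2/g^2$, and it has a double zero at $g_0$. Hence

$$V(\bar\delta,g)=(g-g_0)^2\Big[\theta+b-b\bar\delta+bc^2\,\frac{2g+g_0}{g^2g_0^3}\Big].$$

Write $g=c(1-y)$ with $0\le y<1$. Using $p(g)-p(g_0)=(g_0-g)(2c-g-g_0)$, we obtain

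$$V_0(g)=(g-g_0)^2\Big[\theta+\frac b{tG}\,S\Big],$$

where

$$S=\frac2{1-y}+\frac t{(1-y)^2}-tG(\bar\delta-1)-\frac{tG\,\Theta}4\Big(1+\frac y{1-t}\Big)^2.$$

By (9), (10) and (18),

$$tG(\bar\delta-1)=\frac{t(1+tG)}{1-t}\le\frac{2t}{1-t^2}\le3t,$$

$$tG\,\Theta\le tG(\bar\delta+\bar a)=\frac{t+tG}{1-t}+\frac{t^2}{1-t^2}\le\frac{1+2t^2}{1-t^2}\le\frac52.$$

Keeping three terms of the power series of $(1-y)^{-1}$ and $(1-y)^{-2}$ now gives

$$S\ge\Big(2-2t-\frac58\Big)+\Big(2+2t-\frac5{4(1-t)}\Big)y+\Big(2+3t-\frac5{8(1-t)^2}\Big)y^2.$$

The first coefficient is positive because $t<0.58$. The second is positive because $2(1-t^2)\ge4/3>5/4$. For the third, $(2+3t)(1-t)^2$ decreases on $[0,1]$ and exceeds $0.65>5/8$ at $t=0.58$. Thus $V_0(g)\ge0$.

*Case $g\ge c$.* Here $V_0'(g)=2\theta g+2bc(1-g^{-2})$ is increasing. By (17), (10) and (18),

$$V_0'(c)=\frac{2bc}{t^2G}\big(1-t-tG-t^4\big)\ge\frac{2bc}{tG}\Big(\frac{1-t}{1+t}-t^3\Big).$$

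This is positive, since $(1-t)/(1+t)>0.26$ and $t^3<0.2$. Hence $V_0(g)\ge V_0(c)\ge0$. $\square$

We can now state the main result.

**Theorem 8.** *Let $d\ge4$ be real. Let $(\mathcal G_N)$ be any sequence of graphs with $N\to\infty$ nodes, at most $dN/2$ edges and arbitrary positive weights.*

*(a) For every fixed $q\ge0$, the optimal cost for the agent $\Sigma_q$ satisfies*

$$\liminf_{N\to\infty}\frac{J^*}{\operatorname{tr}\mathcal L}\ge\frac{1+\Lambda_{d,1+q}}2.$$

*(b) $\liminf_{N\to\infty}\rho(\mathcal G_N)\ge\rho_d$.*

*(c) If $d$ is an integer and $(\mathcal G_N)$ is nearly Ramanujan of degree $d$, both quantities converge to their lower bounds. In particular, for integer $d\ge4$,*

$$\lim_{N\to\infty,\ N\text{ even}}\rho^*(N,dN/2)=\rho_d.$$

*Proof.* Fix $\theta\ge1$ and put $\Lambda=\Lambda_{d,\theta}$. By Lemmas 3 and 4, all claims follow once we prove

$$\liminf_{N\to\infty}\Phi^*_\theta(\mathcal G_N)\ge\Lambda.$$

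Fix $\eta\in(0,1]$. If $0<s<\lambda_2$ and $s'=s/(1+\eta)$, then $\Phi_\theta(\mathcal G,s')\le(1+\eta)\Phi_\theta(\mathcal G,s)$. Also, $\Phi_\theta$ is unchanged when the weights and its second argument are scaled together. Since $\eta$ is arbitrary, it suffices to prove

$$\Phi_\theta(\mathcal G,1)\ge\Lambda-o(1)$$

uniformly over graphs with at most $dN/2$ edges and $\lambda_2\ge1+\eta$.

We may assume $\Phi_\theta(\mathcal G,1)\le\Lambda$. Then $\operatorname{tr}\mathcal L^2\le\Lambda\operatorname{tr}\mathcal L\le\Lambda\sqrt{N\operatorname{tr}\mathcal L^2}$, so $\sum_i\delta_i^2\le\Lambda^2N$. Fix $\Delta$ and $\epsilon$, and apply Lemma 5. Counting and Cauchy–Schwarz give

$$N-|U|\le\Big(\frac d\Delta+\frac{\Lambda^2}{\Delta^2}\Big)N,\qquad\sum_{j\notin U}\delta_j\le\Lambda\sqrt{N(N-|U|)}. \tag{19}$$

Take $\bar a$, $b$ and $c$ from Lemma 7. Below, $O(\cdot)$ hides constants that depend only on $d$, $\theta$ and $\eta$. Lemma 6 and (19) give

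$$\sum_{i\in U}\big(\psi(\delta_i,g_i)-d\big)\le O(N/\sqrt\Delta). \tag{20}$$

Every edge satisfies $a_{ij}^2\ge2\bar a\,a_{ij}-\bar a^2$. Hence, by (1) and the link budget,

$$\operatorname{tr}\mathcal L^2\ge\sum_{i=1}^N(\delta_i^2+2\bar a\delta_i-d\bar a^2).$$

Combining this with (14), (19) and (20), we obtain

$$\begin{aligned}(\Phi_\theta(\mathcal G,1)-\Lambda)\operatorname{tr}\mathcal L
&=\operatorname{tr}\mathcal L^2-\Lambda\operatorname{tr}\mathcal L+\theta(N-1)+\theta\sum_{l=2}^N\frac1{\lambda_l-1}\\
&\ge\sum_{i\in U}V(\delta_i,g_i)-\theta-\theta\epsilon N-O(N/\sqrt\Delta).\end{aligned}$$

The last sum is nonnegative by Lemma 7, and $\operatorname{tr}\mathcal L\ge N-1$. Letting $N\to\infty$, and then $\epsilon\to0$ and $\Delta\to\infty$, completes the proof. $\square$

By Lemma 3(b), the optimal guarantee on nearly Ramanujan graphs is approached, for every agent, by

$$K=-\frac{B^\top P}{2s_d(t)}.$$

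Here $t$ minimizes (8) with $\theta=1$, and $P$ satisfies (7) with $\operatorname{tr}(E^\top PE)$ close to $h^*$. This gain depends on the graph only through $d$. Some rounded values of $\rho_d$ are:

| $d$ | 4 | 5 | 6 | 10 |
|---|---|---|---|---|
| $\rho_d$ | 2.63 | 1.83 | 1.51 | 1.17 |

**Corollary 9.** *As $d\to\infty$, $\rho_d=1+(1+o(1))/d$.*

*Proof.* Put $\theta=1$ and $y=G(1-t)$. Then

$$f=\Big(1+\frac1d\Big)\Big(\frac1{1-t}+\frac1y\Big)+y,\qquad t=\frac{1+G}{d-1-G}.$$

The choice $G=1$ is admissible for $d\ge7$ and gives $\Lambda_{d,1}\le3+4/d+O(d^{-2})$. Since $f\ge1+y+1/y$, at the minimizer $y\to1$. As $t\to0$, it follows that $G\to1$ and $t\sim2/d$. Therefore

$$\Lambda_{d,1}\ge(1+1/d)(1+t)+2\sqrt{1+1/d}=3+(4+o(1))/d.\qquad\square$$

**Remark 10.** For large networks, the average degree needed for a price of $1+\varepsilon$ is thus $(1+o(1))/\varepsilon$ as $\varepsilon\to0$. We compare this with the cost bound $\gamma$ certified by the two design theorems of Jiao et al. (2018). For the agent $\Sigma_0$, their conditions require

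$$\gamma>\frac{2(N-1)}{\vartheta},\qquad\vartheta=\max_{\alpha>0}\ \min_{\lambda\in\{\lambda_2,\lambda_N\}}(2\alpha\lambda-\alpha^2\lambda^3)\le\frac1{\lambda_N}.$$

On nearly Ramanujan graphs this gives $\gamma/J_0\ge1+2\sqrt{d-1}/d-o(1)$. To certify $1+\varepsilon$ on these graphs, their theorems therefore need a degree of about $4/\varepsilon^2$ or more. For $d=4$, the limiting maximum is $\vartheta=8/225$, at $\alpha=1/30$. The best certified ratio is then $225/32\approx7.03$, compared with $\rho_4\approx2.63$. This comparison concerns the certified bound, and the actual cost of their gain can be smaller.

### 5.2 Smaller Link Budgets

By Lemma 4, nearly Ramanujan cubic graphs have price at most $\rho_3+o(1)$. The next result shows that $\rho_3$ is not a lower bound.

**Theorem 11.** *There is a sequence of graphs with unit weights, $N\to\infty$ and average degree exactly $3$ such that*

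$$\limsup_{N\to\infty}\rho(\mathcal G_N)<6.06<6.07<\rho_3.$$

*Proof.* Since $s_3(t)\le3-2\sqrt2$, (8) gives $\rho_3\ge\frac14+3+2\sqrt2>6.07$.

Take a nearly Ramanujan sequence of $4$-regular graphs on $n$ nodes, and attach one leaf to every node. The resulting graphs have $2n$ nodes and $3n$ edges, with $\operatorname{tr}\mathcal L=6n$ and $\operatorname{tr}\mathcal L^2=32n$. Their Laplacians are orthogonally similar to the direct sum of the blocks

$$\begin{pmatrix}\xi+1&-1\\-1&1\end{pmatrix},$$

where $\xi$ runs over the Laplacian eigenvalues of the $4$-regular graph. The block with $\xi=0$ has eigenvalues $0$ and $2$.

Choose $s=3/13$, and put $\sigma=s+s/(1-s)=69/130<4-2\sqrt3$. If $\xi>\sigma$, both eigenvalues $\lambda_\pm$ of the block exceed $s$, and

$$\sum_\pm\frac{\lambda_\pm}{\lambda_\pm-s}=2+\frac s{1-s}\Big(1+\frac{\sigma+2-2s}{\xi-\sigma}\Big).$$

In particular, $s<\lambda_2$ for large $n$. By (3), the average of $1/(\xi-\sigma)$ over nonzero $\xi$ converges to a number below $\sqrt3/2$. The limiting average of the displayed expression is therefore below $2+0.3(1+2.07\cdot0.87)<3$. Hence

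$$\limsup\Phi_1(\mathcal G_N,s)\le\frac{32}{6s}+\frac{3s}6=\frac{208}9+\frac3{26}<23.23.$$

Lemma 3(c) completes the proof. $\square$

Finally, we determine the order of the least price for all budgets down to that of a tree.

**Theorem 12.** *There is an absolute constant $c_1$ such that, for all integers $N\ge2$ and $N-1\le M\le2N$,*

$$\frac1{16}\sqrt{\frac N{M-N+2}}\le\rho^*(N,M)\le c_1\sqrt{\frac N{M-N+2}}.$$

*Proof.* Put $k=M-N+2$ and $\chi=\operatorname{tr}\mathcal L^2/(\lambda_2\operatorname{tr}\mathcal L)\ge1$. We have $\Phi_1^*\ge\chi$ and $\Phi_1(\mathcal G,\lambda_2/2)\le2\chi+1$. By Lemma 3(c),

$$\chi/4\le\rho(\mathcal G)\le\chi. \tag{21}$$

*Lower bound.* Choose a spanning tree and a node whose removal splits the tree into components of size at most $N/2$. Let $Z$ consist of this node and one endpoint of each edge outside the tree. Then $|Z|\le k$. Deleting all edges that meet $Z$ leaves components of size at most $N/2$. Summing (2) over their indicator vectors gives

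$$\frac{\lambda_2N}2\le2\sum_{i\in Z}\delta_i\le2\sqrt{k\operatorname{tr}\mathcal L^2}.$$

Together with $\operatorname{tr}\mathcal L\le\sqrt{N\operatorname{tr}\mathcal L^2}$, this yields $\chi\ge\frac14\sqrt{N/k}$. Now apply (21).

*Upper bound.* Let $n=\min(k,N)\ge k/2$ and $m=\lceil\sqrt{N/n}\,\rceil$. Choose a connected *core* with $n$ nodes, at most $2n-2$ edges and degrees at most $4$, such that

$$\sum_{i\in\text{core}}(\varphi_i-\bar\varphi)^2\le c_2\sum_{\{i,j\}\text{ core edge}}(\varphi_i-\varphi_j)^2 \tag{22}$$

for all $\varphi$. Here $\bar\varphi$ is the mean over the core and $c_2$ is an absolute constant. For even $n\ge4$, the cubic expanders of Section 2.2 suffice, with any connected cubic graphs for the finitely many small $n$. For odd $n\ge5$, add one leaf to such a graph. For $n\le3$, use a path. Give every core edge weight $m$.

Divide the other nodes into at most $nm$ groups of size at most $m$, and assign at most $m$ groups to each core node. Within a group, number the nodes $1,2,\dots$ and give the assigned core node the number $0$. Join each node $j\ge1$ to $\lfloor j/2\rfloor$ by an edge of weight one, so that each group forms a binary tree.

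The resulting graph has at most $N+n-2\le M$ edges. Weighted degrees are at most $5m$ on the core and at most $3$ elsewhere. Thus $\operatorname{tr}\mathcal L^2\le2\sum_i\delta_i^2=O(N)$, while $\operatorname{tr}\mathcal L\ge2(N-1)$.

It remains to bound $\lambda_2$. In a group, give the edge from $j$ to $\lfloor j/2\rfloor$ the level $\lfloor\log_2j\rfloor$. If $\nabla_l$ is the increment of $\varphi$ across the edge of level $l$ on the path from $0$ to $j$, then Cauchy–Schwarz gives

$$(\varphi_j-\varphi_0)^2\le2\sum_l2^l\nabla_l^2.$$

An edge of level $l$ lies on at most $2m\,2^{-l}$ such paths. Hence $\sum_j(\varphi_j-\varphi_0)^2$ is at most $4m$ times the contribution of the group's edges to $\varphi^\top\mathcal L\varphi$. Combining this with (22), we obtain

$$\sum_{i=1}^N(\varphi_i-\bar\varphi)^2\le\Big(8m+\frac{2c_2(m^2+1)}m\Big)\varphi^\top\mathcal L\varphi.$$

Therefore $1/\lambda_2=O(m)$ and $\chi=O(\sqrt{N/k})$. The claim follows from (21). $\square$

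## 6. Conclusion

We have bounded how far the static diffusive $\mathcal H_2$ design of Jiao et al. (2018) can be improved by choosing the gain, the topology and the positive weights together. For every integer average degree $d\ge4$, the least worst-case price of large networks is $\rho_d$. Random regular graphs attain it asymptotically with a gain from one Riccati inequality. The formula fails at $d=3$, and the best trees have a price of order $\sqrt N$.

The lower bound is forced by unstable scalar agents, and other particular agents may have a smaller ratio $J^*/J_0$. We have not determined the exact least price for $d=3$ or for non-integer $d$.
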